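\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof for the Accelerated Cubic Newton Method\\ with Inexact Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ghadimi, Liu and Zhang on the accelerated cubic Newton method with inexact Hessians. It covers the convex and the strongly convex case, for the same algorithm and parameters, with no loss in the constants. The usual analysis bounds the progress of a step by two competing powers of the gradient norm, and then removes that norm by conjugacy. We replace this argument with one three-point inequality, obtained by completing two squares. The proof needs a weaker assumption on the Hessian error and applies unchanged under convex constraints.
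\end{abstract}

\noindent{\bf keywords}
convex optimization, cubic regularization, inexact Hessians, acceleration, three-point inequality.

\section{Introduction}

The problem studied in this paper is
\begin{equation}\label{prob}
\min_{x\in X} f(x),
\end{equation}
where $X\subseteq\bbr^n$ is closed and convex, $f:\bbr^n\to\bbr$ is twice continuously differentiable, and a minimizer $x_*$ exists. For some $\lambda\ge0$ and $\gamma>0$, and all $x,x'\in\bbr^n$, we require
\begin{gather}
f(x)\ge f(x')+\ip{\nabla f(x')}{x-x'}+\frac\lambda2\|x-x'\|^2,\label{cvx}\\
\|\nabla^2f(x)-\nabla^2f(x')\|\le\gamma\|x-x'\|.\label{lip}
\end{gather}
A cubic Newton step from a point $w$ minimizes the model
\begin{equation}\label{model}
\tilde f_\eta(x;w)=f(w)+\ip{\nabla f(w)}{x-w}+\frac12\ip{H(x-w)}{x-w}+\frac\eta6\|x-w\|^3,
\end{equation}
in which $\eta>0$ and the symmetric matrix $H$ stands in for $\nabla^2f(w)$. Such steps go back to \citet{Gri81}. With exact Hessians, $t$ of them reduce the optimality gap of a convex problem to ${\cal O}(t^{-2})$ \citep{NP06}, and to ${\cal O}(t^{-3})$ after acceleration \citep{Nes08}.

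\citet{GLZ17} showed that acceleration survives a Hessian error of size $\mu_u$. Their main result (Theorem~11 of their paper, with $X=\bbr^n$) gives
\[
f(x_t)-f(x_*)\le\frac{98\gamma\|x_0-x_*\|^3}{t(t+1)(t+2)}+\frac{12\mu_u\|x_0-x_*\|^2}{t(t+2)}
\]
for convex $f$, and an accelerated linear rate for strongly convex $f$. Its proof uses five lemmas, and the main work concerns a single step $w\mapsto x^+$. The length of the step is bounded below in terms of $g=\nabla f(x^+)$ by solving a quadratic inequality. A separate computation controls the angle between $g$ and $w-x^+$. A case distinction then yields
\begin{equation}\label{old}
\ip{g}{w-x^+}\ge\min\left\{\frac{\|g\|^2}{\sqrt3\,\mu_u},\ \frac{\|g\|^{3/2}}{\sqrt{4\gamma+2\eta}}\right\}.
\end{equation}
Finally, $\|g\|$ is eliminated again, with a different Fenchel inequality for each branch of the minimum.

\subsection{Our contribution}

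First, we prove both parts of this theorem without any of the four stages just described. In their place we use the inequality
\[
\ip{\nabla f(x^+)}{x^+-z}\le\frac{\mu_u}4\|z-w\|^2+\frac{4\gamma}9\|z-w\|^3\qquad\forall z\in X.
\]
The Hessian error and the Taylor error are each bounded by completing a square. The two bounds are then added, so there is no need to ask which error dominates. The right-hand side already has the form of the regularizer used by the algorithm, and the induction reduces to a comparison of coefficients.

Second, the shorter argument needs fewer hypotheses. The original theorem assumes $\frac{\mu_t}2I\preceq H_t-\nabla^2f(w_t)\preceq\mu_tI$ with $0\le\mu_t\le\mu_u$, where the lower bound serves the angle estimate. We only need the error to lie between $0$ and $\mu_uI$. Constraints, which \citet[Section~4]{GLZ17} describe as an obstacle for their accelerated analysis, require no additional work.

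Finally, the strongly convex part of the theorem involves a constant $\bar R$ that is both an input to the method and a bound on its trajectory. We prove that part under the original hypothesis. As a supplement, we then give an explicit $\bar R$ for which the hypothesis always holds.

\subsection{Other related works}

The estimate-function induction and the uniform convexity of $\|\cdot\|^3$ are due to \citet{Nes08}. We keep both, along with the treatment of the first step in \citet{GLZ17}. For exact Hessians, the idea of testing a cubic step against an arbitrary feasible point comes from the constrained analyses of \citet{Nes06} and \citet{Bae09}. These are the closest precedents for our argument, and we claim no novelty for the case $\mu_u=0$ of our inequality. Our bound on the error matrix is the familiar three-point form of cocoercivity. What we add is the observation that these two estimates combine additively and replace the entire argument around \eqref{old}.

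The analysis of \citet{GLZ17} has been extended to composite objectives by \citet{SLJ19}, to quasi-Newton matrices by \citet{KZAT23}, and to inexact or stochastic derivatives of other orders by \citet{Aga24a,Aga24b}. In particular, inexact acceleration beyond unconstrained smooth problems is not itself new.

Other algorithms are now known to be faster. Building on \citet{MS13}, \citet{Che26} improve the term $t^{-3}$ to the optimal $t^{-7/2}$; see also \citet{Aga26a,Aga26b}. Their proof adds to a potential inequality a count of several types of iterations within each epoch. \citet{Doi26} gives a short proof of the rate $t^{-3}$ for a momentum method with one linear solve per iteration. That analysis uses exact Hessians, and the method takes a bound on $\|x_0-x_*\|$ as input. These results concern different iterates from the ones studied here.

\subsection{Notation}

Norms are Euclidean for vectors and spectral for matrices. We write $D=\|x_0-x_*\|$ and $\Delta=f(x_0)-f(x_*)$. By \eqref{cvx} and the optimality of $x_*$,
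\begin{equation}\label{qg}
\frac\lambda2\|x-x_*\|^2\le f(x)-f(x_*)\qquad\forall x\in X.
\end{equation}
Integrating \eqref{lip} along a segment gives the usual Taylor bounds
\begin{gather}
\|\nabla f(w+s)-\nabla f(w)-\nabla^2f(w)s\|\le\frac\gamma2\|s\|^2,\label{tay1}\\
\Big|f(w+s)-f(w)-\ip{\nabla f(w)}{s}-\frac12\ip{\nabla^2f(w)s}{s}\Big|\le\frac\gamma6\|s\|^3.\label{tay0}
\end{gather}

\section{Inexact Newton step with cubic regularization}

This section treats one step in isolation. The following condition on the matrices is in force throughout the paper.

\begin{assumption}\label{ass}
There is $\mu_u\ge0$ such that, whenever the model \eqref{model} is formed at a point $w$, its matrix satisfies $0\preceq H-\nabla^2f(w)\preceq\mu_uI$.
\end{assumption}

The model is then strictly convex and coercive, so it has a unique minimizer on $X$. Our analysis rests on the next inequality.

\begin{lemma}\label{lem_step}
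Let $x^+=\argmin_{x\in X}\tilde f_{4\gamma}(x;w)$. Then every $z\in X$ satisfies
\begin{equation}\label{key}
\ip{\nabla f(x^+)}{x^+-z}\le\omega(\|z-w\|),\qquad\text{where}\quad
\omega(d):=\frac{\mu_u}4d^2+\frac{4\gamma}9d^3.
\end{equation}
\end{lemma}

\begin{proof}
Put $E=H-\nabla^2f(w)$, $s=x^+-w$, $v=z-x^+$, $r=\|s\|$ and $d=\|s+v\|=\|z-w\|$. Optimality of $x^+$ gives $\ip{\nabla f(w)+Hs+2\gamma rs}{v}\ge0$. Adding this quantity to $-\ip{\nabla f(x^+)}{v}$ and using \eqref{tay1}, we get
\[
-\ip{\nabla f(x^+)}{v}\le\ip{Es}{v}+\gamma r\Big(2\ip{s}{v}+\frac12r\|v\|\Big).
\]
Now complete a square for each of the two terms:
\begin{align*}
4\ip{Es}{v}&=\ip{E(s+v)}{s+v}-\ip{E(s-v)}{s-v}\le\mu_ud^2,\\
2\ip{s}{v}+r\|v\|&=d^2-\tfrac34r^2-\big(\|v\|-\tfrac12r\big)^2\le d^2-\tfrac34r^2.
\end{align*}
The maximum of $r(d^2-\frac34r^2)$ over $r\ge0$ is $\frac49d^3$, attained at $r=\frac23d$, and \eqref{key} follows.
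\end{proof}

Note that the angle estimate behind \eqref{old} is false under Assumption~\ref{ass}. Take $f(x)=\frac12\|x\|^2$ on $X=\bbr^2$, $E=\mathrm{diag}(1,0)$, and $w$ such that $s=(\tau,1)$ with $\tau>0$. Then $-\nabla f(x^+)=Es+2\gamma rs$ tends to $(\tau,0)$ as $\gamma\to0$, and this vector is almost orthogonal to $s$ for small $\tau$. Lemma~\ref{lem_step} is unaffected by such steps.

\section{Accelerated inexact Newton method with cubic regularization}

We now derive the convergence theorem from Lemma~\ref{lem_step}. For $X=\bbr^n$, the method below is Algorithm~2 of \citet{GLZ17}, with the recursion for $\phi_t$ written as a sum.

\begin{algorithm}[H]
\caption{The AINCR method of Ghadimi, Liu and Zhang}\label{alg}
Input: $x_0\in X$, $\eta,\beta>0$, $\lambda\ge0$, weights $\alpha_t\in(0,1)$ for $t\ge1$, and $0\le\bar\mu_0\le\bar\mu_1\le\cdots$.

\smallskip
0. Put $A_0=1$, $A_t=(1-\alpha_t)A_{t-1}$ for $t\ge1$, and $x_1=\argmin_{x\in X}\tilde f_\gamma(x;x_0)$.

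\smallskip
For $t=1,2,\ldots$:

\smallskip
1. With $\ell_i(x)=f(x_{i+1})+\ip{\nabla f(x_{i+1})}{x-x_{i+1}}$, let $y_t$ be the minimizer on $X$ of
\begin{equation}\label{phi}
\phi_t(x)=f(x_1)+\sum_{i=1}^{t-1}\frac{\alpha_i}{A_i}\Big[\ell_i(x)+\frac\lambda2\|x-x_{i+1}\|^2\Big]
+\frac{\bar\mu_{t-1}}2\|x-x_0\|^2+\frac\beta6\|x-x_0\|^3.
\end{equation}
2. Put $w_t=(1-\alpha_t)x_t+\alpha_ty_t$ and $x_{t+1}=\argmin_{x\in X}\tilde f_\eta(x;w_t)$.
\end{algorithm}

Since $\alpha_i/A_i=A_i^{-1}-A_{i-1}^{-1}$, the weights in \eqref{phi} add up to $A_{t-1}^{-1}-1$. We also need the standard growth of $\phi_t$ around its minimizer \citep[cf.][Lemma~4]{Nes08}, whose proof we include for completeness.

\begin{lemma}\label{lem_grow}
For $t\ge1$ and $x\in X$, we have $\phi_t(x)\ge\phi_t(y_t)+q_t(\|x-y_t\|)$, where
\[
q_t(d):=\frac{\sigma_t}2d^2+\frac\beta{12}d^3,\qquad
\sigma_t:=\bar\mu_{t-1}+\frac\lambda2\big(A_{t-1}^{-1}-1\big).
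\]
\end{lemma}

\begin{proof}
The quadratic part of $\phi_t$ has Hessian at least $\sigma_tI$. For the cubic part, use
\[
2\big\langle\|a\|a-\|b\|b,\,a-b\big\rangle=(\|a\|+\|b\|)\big(\|a-b\|^2+(\|a\|-\|b\|)^2\big)\ge\|a-b\|^3.
\]
Since $\ip{\nabla\phi_t(y_t)}{x-y_t}\ge0$, these facts show that the derivative of $\tau\mapsto\phi_t(y_t+\tau(x-y_t))$ on $[0,1]$ is at least $\sigma_t\tau d^2+\frac\beta4\tau^2d^3$, where $d=\|x-y_t\|$. Integration gives the claim.
\end{proof}

To state the strongly convex case, define
\begin{equation}\label{mt}
m_t(x)=(1-\alpha_t)f(x_t)+\alpha_t\ell_t(x)+A_tq_t(\|x-y_t\|),\qquad
\bar x_t=\argmin_{x\in X}m_t(x).
\end{equation}
For $X=\bbr^n$, this $\bar x_t$ is exactly the point defined in equation (3.12) of \citet{GLZ17}.

\begin{theorem}\label{main}
Let Assumption~\ref{ass} hold, and run Algorithm~\ref{alg} with $\eta=4\gamma$.
\begin{itemize}
\item[a)] Suppose that $\lambda>0$ and that, for some $\bar R>0$,
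\begin{equation}\label{par_a}
\alpha_t=\hat\alpha:=\min\left\{\frac89,\Big(\frac\lambda{18\sqrt3\,\mu_u}\Big)^{\frac12},\frac14\Big(\frac\lambda{\gamma\bar R}\Big)^{\frac13}\right\},\qquad
\bar\mu_t=\frac\lambda4,\qquad\beta=\frac{3\lambda}{2\bar R},
\end{equation}
with the middle entry omitted when $\mu_u=0$. If $\|\bar x_t-y_t\|\le\bar R$ for all $t\ge1$, then
\begin{equation}\label{rate_a}
f(x_t)-f(x_*)\le2(1-\hat\alpha)^{t-1}\Delta\left[\frac{2\mu_u\lambda^{-1}+1}4+\frac{4\gamma\lambda^{-1}+3\bar R^{-1}}{12}D\right]\qquad\forall t\ge1.
\end{equation}
\item[b)] Suppose that $\lambda=0$ and
\begin{equation}\label{par_b}
\alpha_t=\frac3{t+3},\qquad\bar\mu_t=2\mu_u(t+2),\qquad\beta=96\gamma.
\end{equation}
Then
\begin{equation}\label{rate_b}
f(x_t)-f(x_*)\le\frac{98\gamma D^3}{t(t+1)(t+2)}+\frac{6\mu_uD^2}{t(t+1)}\qquad\forall t\ge1.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
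The two parts share one argument. At the end we check that
\begin{equation}\label{cond}
\omega(\alpha_td)\le A_tq_t(d)\qquad\forall t\ge1,
\end{equation}
for $0\le d\le\bar R$ in part a) and for all $d\ge0$ in part b). Granting this, we show by induction that
\begin{equation}\label{inv}
f(x_t)\le A_{t-1}\phi_t(y_t).
\end{equation}
Equality holds for $t=1$, since $y_1=x_0$. Assume \eqref{inv} for some $t$, take $x\in X$, and put $d=\|x-y_t\|$. The point $z=(1-\alpha_t)x_t+\alpha_tx\in X$ is at distance $\alpha_td$ from $w_t$. Hence
\begin{gather}
A_t\phi_{t+1}(x)\ge A_t\phi_t(x)+\alpha_t\ell_t(x)\ge m_t(x),\label{ch1}\\
m_t(x)\ge\ell_t(z)+A_tq_t(d)\ge f(x_{t+1})-\omega(\alpha_td)+A_tq_t(d).\label{ch2}
\end{gather}
Here \eqref{ch1} uses \eqref{phi}, and then Lemma~\ref{lem_grow} with \eqref{inv}. Line \eqref{ch2} uses $f(x_t)\ge\ell_t(x_t)$, and then Lemma~\ref{lem_step}. By \eqref{ch2} and \eqref{cond} at $x=\bar x_t$, the minimum of $m_t$ on $X$ is at least $f(x_{t+1})$. So \eqref{ch1} at $x=y_{t+1}$ gives \eqref{inv} for $t+1$.

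Next we evaluate $\phi_t$ at $x_*$. Each bracket in \eqref{phi} is at most $f(x)$ by \eqref{cvx}, so
\begin{equation}\label{up}
A_{t-1}\phi_t(x_*)\le f(x_*)+A_{t-1}C_t,\qquad
C_t:=f(x_1)-f(x_*)+\frac{\bar\mu_{t-1}}2D^2+\frac\beta6D^3.
\end{equation}
For the first step, \eqref{tay0} and Assumption~\ref{ass} give
\begin{equation}\label{first}
f(x_1)\le\tilde f_\gamma(x_1;x_0)\le\tilde f_\gamma(x;x_0)\le f(x)+\frac{\mu_u}2\|x-x_0\|^2+\frac\gamma3\|x-x_0\|^3\qquad\forall x\in X.
\end{equation}
From \eqref{inv}, $\phi_t(y_t)\le\phi_t(x_*)$, \eqref{up}, and \eqref{first} at $x=x_*$, we conclude that
\begin{equation}\label{gen}
f(x_t)-f(x_*)\le A_{t-1}\Big[\frac{\mu_u+\bar\mu_{t-1}}2D^2+\frac{2\gamma+\beta}6D^3\Big].
\end{equation}
It remains to insert the parameters.

For part a), let $\theta=d/\bar R\in[0,1]$. Then $q_t(d)=\frac{\lambda d^2}8[2A_{t-1}^{-1}-(1-\theta)]\ge\frac{\lambda d^2}8(1+\theta)A_{t-1}^{-1}$, and so
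\[
\omega(\hat\alpha d)\le\lambda d^2\Big(\frac1{72\sqrt3}+\frac\theta{144}\Big)\le\frac{\lambda d^2}{72}(1+\theta)\le(1-\hat\alpha)\frac{\lambda d^2}8(1+\theta)\le A_tq_t(d).
\]
This is \eqref{cond}. Since $A_{t-1}=(1-\hat\alpha)^{t-1}$ and $\lambda D^2\le2\Delta$ by \eqref{qg}, the bound \eqref{gen} implies \eqref{rate_a}.

For part b), we have $A_t=\frac6{(t+1)(t+2)(t+3)}$. Thus $\alpha_t^2/A_t\le\frac32(t+1)$ and $\alpha_t^3/A_t\le\frac92$, and so
\[
\omega(\alpha_td)/A_t\le\tfrac38\mu_u(t+1)d^2+2\gamma d^3\le\mu_u(t+1)d^2+8\gamma d^3=q_t(d).
\]
This is \eqref{cond}. Since $\mu_u+\bar\mu_{t-1}\le2\mu_u(t+2)$, the bound \eqref{gen} implies \eqref{rate_b}.
\end{proof}

Theorem~\ref{main} contains Theorem~11 of \citet{GLZ17}. Their assumption on the matrices implies Assumption~\ref{ass}, and the parameters and the bound \eqref{rate_a} are theirs. Also, \eqref{rate_b} implies their convex bound, because $\frac6{t+1}\le\frac{12}{t+2}$. This small gain comes only from less rounding in the last line. It lets us recover their multi-stage result (their Theorem~12) with its original stage lengths, rounded up to integers.

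\begin{corollary}
Let $\lambda>0$, $z_0\in X$, $R_0>0$ and $\|z_0-x_*\|\le R_0$. Put $R_s=2^{-s}R_0$. For $s\ge1$, let $z_s$ be the iterate $x_{T_s}$ of the method in Theorem~\ref{main}b), run from $z_{s-1}$ with its input $\lambda$ set to zero, where
\[
T_s=\left\lceil2\max\Big\{\big(196\gamma R_{s-1}/\lambda\big)^{\frac13},\ 2\big(6\mu_u/\lambda\big)^{\frac12}\Big\}\right\rceil.
\]
Then $\|z_s-x_*\|\le R_s$ and $f(z_s)-f(x_*)\le4^{-s}[f(z_0)-f(x_*)]$ for all $s\ge0$.
\end{corollary}

\begin{proof}
If $\|z_{s-1}-x_*\|\le R_{s-1}$, then each term of \eqref{rate_b} at $t=T_s$ is at most $\frac\lambda{16}\|z_{s-1}-x_*\|^2$. With \eqref{qg}, this gives
\[
\frac\lambda2\|z_s-x_*\|^2\le f(z_s)-f(x_*)\le\frac\lambda8\|z_{s-1}-x_*\|^2\le\frac14[f(z_{s-1})-f(x_*)],
\]
and both claims follow by induction.
\end{proof}

Summing the stage lengths shows that ${\cal O}\big((\gamma R_0/\lambda)^{1/3}+(1+\sqrt{\mu_u/\lambda})S\big)$ steps reduce the optimality gap by the factor $4^S$.

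\section{Implementation issues}

The proof of the theorem is complete. This section uses the same inequalities to settle three practical points.

The first is the choice of $\bar R$ in Theorem~\ref{main}a). The points $\bar x_t$ and $y_t$ depend on $\bar R$, so it is not evident that an admissible value exists. In fact, every sufficiently large value is admissible.

\begin{proposition}
Let $\lambda>0$, $\eta=4\gamma$ and $\rho=\sqrt{2\Delta/\lambda}$. If the parameters \eqref{par_a} are used with a positive $\bar R\ge5\rho$, then $\|\bar x_t-y_t\|<\bar R$ for all $t\ge1$. Consequently, \eqref{rate_a} holds.
\end{proposition}

\begin{proof}
The constant $C=C_t$ in \eqref{up} does not depend on $t$. We have $D\le\rho$ by \eqref{qg}, and $f(x_1)\le f(x_0)$ by \eqref{first}. Therefore
\[
C\le\lambda\rho^2\Big(\frac12+\frac18+\frac1{20}\Big)<\frac\lambda8\Big(\frac{\bar R}2\Big)^2.
\]
It suffices to deduce $\|\bar x_t-y_t\|<\bar R$ from \eqref{inv} at the index $t$, since the induction in Theorem~\ref{main} then passes to $t+1$.

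Lemma~\ref{lem_grow}, \eqref{inv} and \eqref{up} give $\frac\lambda8\|y_t-x_*\|^2\le\phi_t(x_*)-\phi_t(y_t)\le C$, so $\|y_t-x_*\|<\bar R/2$. Let $\hat x$ minimize $m_t$ on the convex set $\{x\in X:\|x-y_t\|\le\bar R\}$, which contains $x_*$. By \eqref{ch2} and \eqref{cond}, $m_t(\hat x)\ge f(x_*)$. By \eqref{ch1} and \eqref{up}, $m_t(x_*)\le f(x_*)+A_tC$. As $m_t$ is strongly convex with parameter $A_t\lambda/4$, it follows that $\frac\lambda8\|\hat x-x_*\|^2\le C$. Hence $\|\hat x-y_t\|<\bar R$. The ball constraint is thus inactive at $\hat x$, and convexity gives $\hat x=\bar x_t$.
\end{proof}

By \eqref{cvx}, $\Delta\le\|\nabla f(x_0)\|^2/(2\lambda)$. So the computable value $\bar R=5\|\nabla f(x_0)\|/\lambda$ is admissible unless it is zero, in which case $x_0$ already solves \eqref{prob}.

The second point is the accuracy of the cubic subproblems. The proof of Lemma~\ref{lem_step} replaced $\frac12r\|v\|$ by $r\|v\|$. It therefore also applies to any $x^+\in X$ such that
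\[
\ip{\nabla\tilde f_{4\gamma}(x^+;w)}{z-x^+}\ge-\frac\gamma2\|x^+-w\|^2\|z-x^+\|\qquad\forall z\in X.
\]
For $X=\bbr^n$, this is the test $\|\nabla\tilde f_{4\gamma}(x^+;w)\|\le\frac\gamma2\|x^+-w\|^2$. Theorem~\ref{main} keeps its constants if Step~2 is solved only to this accuracy.

The third point is the construction of $H$. Suppose a symmetric estimate $\hat H$, such as a subsampled Hessian, satisfies $\|\hat H-\nabla^2f(w)\|\le\delta$. Then $H=\hat H+\delta I$ meets Assumption~\ref{ass} with $\mu_u=2\delta$. To meet their stronger assumption, \citet{GLZ17} shift by $3\delta I$ and take $\mu_u=4\delta$.

\section{Conclusion}

An inexact cubic Newton step satisfies a three-point inequality in which the Hessian error and the Taylor error appear as separate terms. Combined with the standard estimate-function induction, this inequality proves both parts of the theorem of Ghadimi, Liu and Zhang. The argument uses no bound on the gradient norm, no angle estimate, no distinction between error regimes and no conjugate functions. It also covers one-sided Hessian errors and convex constraints.

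\end{document}
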